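# Identifying Sloth with learned links: a sharp threshold on the number of LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Skill-based scaling laws explain the benchmark scores of large language models (LLMs) through a few latent skills. The most flexible version of the Sloth scaling law learns a link function and a lower asymptote for each benchmark, but its identifiability theorem requires both to be known. We remove this restriction for every finite-dimensional analytic family of increasing links, including monotone neural networks with analytic activations, and we determine how many LLMs are needed. With $J$ benchmarks, $2\le d<J$ skills, a design of rank $p$, and $K\ge1$ shape parameters per link, the threshold is
$$n^*=p+K-\lfloor (J-d)(p-1-d)/J\rfloor .$$
Generic parameters are not identified from fewer than $n^*$ LLMs. For generic model sizes, they are locally identified from $n^*$ LLMs and globally identified from $n^*+1$. The last LLM cannot be dropped in general. When there are enough model families, the original rank condition on the design suffices for global identification.

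## 1 Introduction

Leaderboards record the scores of many LLM families on many benchmarks. Sloth (Maia Polo et al., 2024) summarizes them by latent skills that grow with model size and training tokens. Reading these skills as "reasoning" or "knowledge" is justified only if the scores determine them. Maia Polo et al. prove this when the links and asymptotes are fixed. They list the trainable case, which is their best predictor, as a limitation.

In this work, we treat the trainable case with a finite design and unrestricted family intercepts. Each link is then observed at finitely many inputs, and those inputs are themselves unknown. Our contributions are:

- A necessary and sufficient condition for generic local identifiability, which allows a different link family for each benchmark. One further LLM gives global identifiability (Theorem 3.2).
- A proof that, with enough families, learning the links requires no LLMs beyond those that the fixed-link theorem already requires (Theorem 3.2(iv)).
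- Guarantees at non-generic parameters, and a stability bound for the Huber estimator used to fit Sloth (Section 4).

### 1.1 Related work

**Latent skill models:** Cai et al. (2025) prove consistency and asymptotic normality for a version of Sloth with Gaussian family effects, a logistic link and known asymptotes. Unknown asymptotes have been studied in the one-skill logistic model, where they can destroy identifiability (Maris and Bechger, 2009; San Martín et al., 2015).

**Unknown links:** A factor model with a separate link for each coordinate is a post-nonlinear mixture. Yang et al. (2020) and Lyu and Fu (2022) identify such links from a continuum of observations. The last step in our proof of Theorem 3.2(iv) uses their idea of differentiating a linear relation twice.

**Identifiability by counting:** Our theorem is analogous to the results on the Ledermann bound in linear factor analysis (Shapiro, 1985; Bekker and ten Berge, 1997). Three general ideas in the proof are borrowed. Specializing points to compute a generic rank is standard in interpolation (Alexander and Hirschowitz, 1995). Comparing differentials at two preimages of a generic point appears in Connelly (2005). Passing from finitely many solutions to one by spending an extra point has a counterpart for tensors (Massarenti and Mella, 2024).

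## 2 Identifiability from benchmark data

### 2.1 Problem statement

We observe $n$ LLMs from $m$ families. LLM $i$ has log size $u_i$ and log token count $v_i$. Its covariate vector $x_i\in\mathbb R^p$, with $p=m+3$, consists of $(u_i,v_i,u_iv_i)$ and the indicator of its family. These vectors are the rows of $X$. The skills $\theta_i\in\mathbb R^d$ are the rows of $\Theta=XB$, and the loadings $\lambda_j$ are the rows of $\Lambda\in\mathbb R^{J\times d}$. The model is
$$\eta_{ij}=b_j+\lambda_j^\top\theta_i,\qquad \mu_{ij}=F_j(w_j,\eta_{ij}).$$
Here $F_j=\gamma_j+(1-\gamma_j)\sigma_j$, and $w_j\in\mathbb R^{q_j}$ collects whatever is trained in the asymptote $\gamma_j$ and the activation $\sigma_j$. We call $F_j$ the link and write $\pi=(w,b,\Lambda,B)$.

A network can absorb an affine change of its input. We therefore call $\pi$ and $\tilde\pi$ **equivalent** if there are $a_j>0$ and $\kappa_j$ such that
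$$\tilde\eta_{ij}=a_j\eta_{ij}+\kappa_j,\qquad F_j(\tilde w_j,a_jz+\kappa_j)=F_j(w_j,z)\qquad\text{for all }i,j\text{ and }z\in\mathbb R.$$
We call $\pi$ **identified** if every $\tilde\pi$ with the same score matrix $\mu$ is equivalent to it. No rank or genericity condition is placed on $\tilde\pi$.

### 2.2 Previous approaches

Maia Polo et al. (2024, Appendix A) assume known links, $\operatorname{rank}X=p$, $\operatorname{rank}\Lambda=d$, and skills standardized to mean zero and covariance $\Psi\succ0$. They conclude that equal scores imply $\tilde b=b$, $\tilde\Lambda=\Lambda M$ and $\tilde B=BM^{-\top}$ for an invertible $M$.

Lyu and Fu (2022) allow nonparametric links. Their exact result needs an open set of latent vectors and $J\le d(d+1)/2$, which excludes Sloth's $J=12$, $d=3$. Their finite-sample result is approximate.

Analytic models with $r$ parameters are identified by $2r+1$ generic experiments, or by $r+1$ for a fixed truth (Sontag, 2002; Alberti et al., 2026; see Grohs and Trödler, 2026, for tanh networks). These arguments remove one dimension per freely sampled experiment. To reach the threshold, we must show that a single LLM removes $J-d$ or $J$ dimensions at once.

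## 3 Identifying skills with learned links

### 3.1 Link families

**Assumption 3.1.** We have $\operatorname{rank}X=p\ge d+1$ and $d<J$. Each $F_j$ is real analytic on $O_j\times\mathbb R$, where $O_j\subset\mathbb R^{q_j}$ is open and connected. The admissible $w_j$ form a set $W_j\subset O_j$ with nonempty interior and null boundary, and $F_j':=\partial_zF_j>0$ on $W_j\times\mathbb R$.

A fixed link is the case $q_j=0$. The assumption also covers nonconstant networks of any depth with nonnegative weights and tanh, sigmoid or softplus units.

The **shape dimension** of the $j$th family is
$$K_j=\max_{w\in O_j}\dim\operatorname{span}\{F_j',\ zF_j',\ \partial_{w_1}F_j,\dots,\partial_{w_{q_j}}F_j\}-2,$$
where the span is taken among functions of $z$. It counts the ways to deform the link other than by an affine change of input. A fixed link has $K_j=0$, and a logistic link with unknown asymptote has $K_j=1$. A network has $K_j\le q_j-2$, because its first layer generates $F_j'$ and $zF_j'$.

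### 3.2 Main result

Order the LLMs so that the first $p$ rows of $X$ form an invertible matrix $X_0$, and call these LLMs the **core**. Put
$$e=n-p,\qquad N=p-1-d.$$
Consider the condition
$$\mathsf C(e,N):\qquad \max_j\,(K_j-e)_+\le N\quad\text{and}\quad\sum_j(K_j-e)_+\le (J-d)N.$$
Below, "almost all sizes" refers only to $(u_{p+1},\dots,u_n)$. The core, all token counts and all family memberships are arbitrary.

**Theorem 3.2.** *Let Assumption 3.1 hold and let $d\ge2$.*

*(i) If $\mathsf C(e,N)$ fails, then for every design, almost every $\pi$ lies on a curve of pairwise inequivalent parameters with the same scores. The column-standardized matrix $\eta$ varies along this curve.*

*(ii) If $\mathsf C(e,N)$ holds, then for almost all sizes and almost every $\pi$, the parameters with the same scores as $\pi$ fall into at most countably many equivalence classes. Those near $\pi$ are equivalent to $\pi$.*

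*(iii) If $e\ge1$ and $\mathsf C(e-1,N)$ holds, then for almost all sizes, almost every $\pi$ is identified.*

*(iv) If $N\ge2$ and $\mathsf C(0,N-1)$ holds, then for every design, almost every $\pi$ is identified.*

The proof is in Appendix A.

When all $K_j$ equal $K\ge1$, condition $\mathsf C(e,N)$ says exactly that $n\ge n^*$. If $n>n^*$, then (iii) applies when $n>p$. When $n=p$, the inequality $n>n^*$ gives $JK\le(J-d)(N-1)$, so (iv) applies. This is the threshold stated in the abstract.

### 3.3 Interpretability

Equivalence gives the conclusion of the fixed-link theorem, apart from one scale and one shift per benchmark.

**Proposition 3.3.** *Let $\pi$ and $\tilde\pi$ be equivalent, with $\operatorname{rank}\Lambda=d$. Suppose both have skills of mean zero and covariance $\Psi\succ0$. Put $D=\operatorname{diag}(a_j)$. Then*
$$\tilde B=BM^{-\top},\qquad\tilde\Lambda=D\Lambda M,\qquad\tilde b=Db+\kappa,\qquad M\Psi M^\top=\Psi$$
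*for an invertible $M$. The two parameters have the same asymptotes $F_j(w_j,\pm\infty)$. They also give the same predictions at every size and token count in every observed family.*

*Proof.* Averaging the rows of $\tilde\eta=\eta D+\mathbf 1\kappa^\top$ gives the formula for $\tilde b$. Hence $\tilde\Theta\tilde\Lambda^\top=\Theta\Lambda^\top D$. This matrix has rank $d$, so $\tilde\Theta=\Theta M^{-\top}$ for an invertible $M$. Cancelling $\Theta$ gives $\tilde\Lambda$, cancelling $X$ gives $\tilde B$, and comparing covariances gives $M\Psi M^\top=\Psi$. The remaining claims follow by substitution. ∎

Thus the skills are determined exactly as well as with known links. For networks, $D$ is unavoidable, so the rows of $\Lambda$ should be normalized before rotation. Being identified is invariant under invertible affine changes of the skills, so Theorem 3.2 also holds for almost every standardized parameter.

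## 4 The threshold in practice

### 4.1 Parameter count analysis

Take $J=12$, $d=3$, $m=30$ and $n=80$, roughly the size of Sloth's combined leaderboard data. Generic parameters are identified for every full-rank design if $K\le21$, and for almost all sizes if $K\le67$. They are locally identified for almost all sizes if $K=68$. They are not identified if $K\ge69$.

### 4.2 Logistic links with unknown asymptotes

Here a simple design condition gives identification without any genericity. The three Yi-1.5 base models in Sloth's data have the required form.

**Proposition 4.1.** *Let every $\sigma_j$ be logistic, with $\gamma_j\in[0,1)$ unknown. Suppose one family contains three LLMs with equal token counts and distinct sizes, and no benchmark score is constant on these three. Then equal scores imply $\tilde\gamma=\gamma$ and $\tilde\eta=\eta$. Hence the conclusion of the fixed-link theorem holds unchanged.*

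*Proof.* Fix a benchmark and put $A=1/(1-\gamma)$. Since $1/(1-\mu_i)=A(1+\exp\eta_i)$, equal scores mean
$$\tilde\eta_i=\log(A/\tilde A)+\log(\exp\eta_i+\tau),\qquad\tau=1-\tilde A/A.\tag{1}$$
On the three LLMs, both predictors are affine in $u_i$. The three distinct points $(\eta_i,\tilde\eta_i)$ are therefore collinear. The right side of (1) is strictly convex or strictly concave in $\eta_i$ unless $\tau=0$. ∎

**Example 4.2 (the last LLM is needed).** For the same links, take one family, $d=3$ and $n=5$. Then $p=4$ and $n=n^*$.

Let $v(u)=\log(\exp u+1/2)$. The functions $1,u,v,uv,\exp(-v)$ are linearly independent, as their expansions at $u=+\infty$ show. Choose five points $u_i$ on which they remain independent, and set $v_i=v(u_i)$. Let $y$ span the orthogonal complement of $\operatorname{col}X$.

When $\eta_{i1}=u_i$, the function
$$\tau\mapsto\sum_iy_i\log(\exp\eta_{i1}+\tau)$$
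vanishes at $1/2$, with derivative $\sum_iy_i\exp(-v_i)\ne0$. This root persists for all nearby designs and predictors. For $\gamma_1$ near $3/4$, formula (1) then gives $\tilde\gamma_1$ near $1/2$ and $\tilde\eta_{\cdot1}\in\operatorname{col}X$. Since $d=p-1$, every matrix with columns in $\operatorname{col}X$ is a valid predictor. So global identification fails on an open set of designs and parameters.

### 4.3 Exceptional parameters

The null set in Theorem 3.2(iv) cannot be removed. If $n=p$ and a logistic benchmark is the only one that loads on some skill, any asymptote below its smallest score fits. With more LLMs we can cover such loadings, as well as overparameterized networks and $d=1$.

**Proposition 4.3.** *Let Assumption 3.1 hold and let $e>\max_jK_j$. Fix any $\pi$ with $\partial\eta_{ij}/\partial u_i\ne0$ for all $j$ and all $i>p$. Then $\pi$ is identified for almost all sizes.*

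### 4.4 Noisy scores

**Proposition 4.4.** *In case (iii), for almost all sizes, and in case (iv), almost every $\pi$ has the following property. Let $\hat\pi$ minimize the Huber loss between $\mu$ and an observed matrix $Y$ over a fixed compact set of admissible parameters containing $\pi$. As $Y\to\mu(\pi)$, the error in the column-standardized matrix $\eta$ is $O(\|Y-\mu(\pi)\|)$. So is the prediction error for any fixed hypothetical LLM in an observed family.*

Propositions 4.3 and 4.4 are proved in Appendix B.

## 5 Conclusion

Sloth remains identifiable when its links and asymptotes are learned. The number of LLMs required is determined to within one, and it depends on the link families only through their shape dimensions.

**Limitations.** The model must be correctly specified and the links analytic, which excludes ReLU networks. We do not determine the threshold for $d=1$. At the threshold itself, we do not classify the link families for which identification is global. The constants in Proposition 4.4 are not explicit and may be large.

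## Appendix A. Identifiability of skills and links

We first bound the rank of the score map. We then show that the bound is attained for polynomial deformations of the links, and transfer this to every analytic family. Finally, we use one more LLM to exclude distant solutions.

Throughout, $c=J-d$, $\mathcal C=\operatorname{col}X$, $U=\operatorname{col}[\mathbf 1,\Theta]$ and $L=\operatorname{col}\Lambda$. We call $\Lambda$ **uniform** if any $d$ of its rows are independent, which holds for almost every $\Lambda$. We use freely that an analytic matrix function on a connected open set has its maximal rank outside a closed null set.

### A.1 Linearization

We work on the open set $\mathcal P$ of parameters with $w_j\in O_j$ and $F_j'(w_j,\eta_{ij})>0$ for all $i,j$. It contains all admissible parameters. Let
$$T_j=\operatorname{span}\{1,\ z,\ \partial_{w_1}F_j/F_j',\dots,\partial_{w_{q_j}}F_j/F_j'\},$$
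so that $\dim T_j\le K_j+2$. A tangent vector $\delta\pi$ defines $\phi_j=(\partial_wF_j\cdot\delta w_j)/F_j'\in T_j$, and
$$\delta\mu_{ij}=F_j'(w_j,\eta_{ij})\,\big(\delta\eta_{ij}+\phi_j(\eta_{ij})\big).$$
The matrices $\delta\eta=\mathbf 1\delta b^\top+\Theta\,\delta\Lambda^\top+X\,\delta B\,\Lambda^\top$ fill the space
$$E=U\otimes\mathbb R^J+\mathcal C\otimes L.$$
Its codimension in $\mathcal C\otimes\mathbb R^J$ is $(p-\dim U)(J-\dim L)\ge Nc$. It contains every matrix whose $j$th column lies in $\operatorname{span}(\mathbf 1,\eta_{\cdot j})$ for all $j$. Hence
$$\operatorname{rank}\partial_\pi\mu\le R:=pJ-Nc+\sum_jK_j.$$

Call $\pi$ **rigid** if equality holds. At a rigid point, evaluation maps $\bigoplus_jT_j/\operatorname{span}(1,z)$ injectively into $\mathbb R^{n\times J}/E$. Thus $\delta\mu=0$ forces every $\phi_j$ to be affine. If $N\ge1$, rigidity also forces $\dim U=d+1$.

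Choose a set of reference rows on which no column of $\eta$ is constant. Let $\bar\eta_j$ and $\nu_j$ be the mean and standard deviation of column $j$ on these rows. Define
$$\zeta_{ij}=(\eta_{ij}-\bar\eta_j)/\nu_j,\qquad G_j(z)=F_j(w_j,\bar\eta_j+\nu_jz).$$
Two parameters are equivalent exactly when they have the same $(\zeta,G)$. The family indicators sum to one, so $x_i^\top X_0^{-1}\mathbf 1=1$. Therefore
$$\zeta_{ij}=x_i^\top X_0^{-1}(\zeta_{1j},\dots,\zeta_{pj})^\top.\tag{2}$$

**Lemma A.1.** *(a) If $\phi_j$ is affine and $\delta\mu_{ij}=0$ on the reference rows, then $\delta G_j=0$, and $\delta\zeta_{ij}=0$ on those rows.*

*(b) Let $\pi$ be admissible and let $\tilde\pi\in\mathcal P$ have the same scores. If $F_j(w_j,\cdot)=\tilde G_j\circ a$ on an interval for some affine $a$, then $\tilde G_j=G_j$ and $\tilde\zeta_{\cdot j}=\zeta_{\cdot j}$.*

*Proof.* (a) On the reference rows, $\delta\eta_{ij}=-\phi_j(\eta_{ij})$. As $\phi_j$ is affine, $\delta(\bar\eta_j+\nu_jz)=-\phi_j(\bar\eta_j+\nu_jz)$ for every $z$. Both claims follow from the chain rule.

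(b) The identity extends to $\mathbb R$ by analyticity, so $a$ is nonconstant and $\tilde G_j$ is strictly monotone. Since $\tilde\pi\in\mathcal P$, both are increasing. Equal scores now give $\tilde\zeta_{ij}=a(\eta_{ij})$ for all $i$. Hence $a(z)=(z-\bar\eta_j)/\nu_j$. ∎

**Lemma A.2.** *Let $f(x,y)$ be an analytic map on an open subset of a Euclidean space. For almost every $x$ and every $y$ with $f(x,y)=0$, there is an analytic map $\Phi$ near $x$ with $\Phi(x)=y$ and $f(x',\Phi(x'))=0$ for all nearby $x'$.*

*Proof.* The zero set of an analytic map is a countable union of analytic submanifolds (see Bierstone and Milman, 1988). By Sard's theorem, almost every $x$ is a regular value of the projection from each of them. A submersion has a local section through every point. ∎

We will often combine this with the chain rule:
$$\text{if }\mu\circ\Phi=\mu\text{ near a rigid point }\pi,\text{ then }\Phi(\pi)\text{ is rigid.}\tag{3}$$

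### A.2 A transversality lemma

**Lemma A.3.** *Let $\Lambda$ be uniform, let $d,k\ge2$ be integers, and put $D_\xi=\operatorname{diag}(\Lambda\xi)$. For every subspace $V\subset\mathbb R^J$ and almost every $\xi\in\mathbb R^d$,*
$$\dim(V\cap D_\xi^{-k}L)=(\dim V-c)_+.$$

*Proof.* By enlarging or shrinking $V$, we may assume $\dim V=c$. After permuting coordinates, $V=\ker Z$ for a matrix $Z=[I_d\ \ *]$. We must show that $\det(ZD_\xi^{-k}\Lambda)$ is not identically zero.

Put $\ell_j=\lambda_j^\top\xi$ and $f_a=\sum_jZ_{aj}\ell_j^{1-k}$. Row $a$ of $ZD_\xi^{-k}\Lambda$ is $\nabla f_a/(1-k)$. Multiply each row $a\le d-2$ by $\ell_a^k$, and restrict to the plane $\Pi=\{\ell_1=\dots=\ell_{d-2}=0\}$. Those rows become $\lambda_1,\dots,\lambda_{d-2}$. The determinant becomes a nonzero constant times the Jacobian determinant of $(f_{d-1},f_d)$ on $\Pi$.

Suppose this Jacobian vanishes identically. Both functions are homogeneous of degree $1-k\ne0$, so Euler's identity gives $f_{d-1}\,\mathrm df_d=f_d\,\mathrm df_{d-1}$ on $\Pi$. Hence they are proportional. But by uniformity, the forms $\ell_j$ with $j\ge d-1$ are pairwise independent on $\Pi$. So $f_{d-1}$ has a pole along $\ell_{d-1}=0$ and none along $\ell_d=0$, while the reverse holds for $f_d$. This is a contradiction. ∎

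### A.3 Polynomial deformations

For a tuple $h=(h_1,\dots,h_J)$ of polynomials, write $h(\Lambda\theta)=(h_j(\lambda_j^\top\theta))_j$. All polynomials in this subsection have no constant or linear term.

**Lemma A.4.** *Let $\Lambda$ be uniform, $d\ge2$, and let $\mathsf C(e,N)$ hold. There are $B$ and $u_{p+1},\dots,u_n$ such that $\dim U=d+1$ and the following holds. If $\deg h_j\le K_j+1$ for all $j$, and the matrix with rows $h(\Lambda\theta_i)$ lies in $E$, then $h=0$.*

*Proof.* Put $k_j=(K_j-e)_+$, and let $P:\mathbb R^J\to\mathbb R^c$ be linear with kernel $L$. By uniformity, $P$ is injective on coordinate subspaces of dimension at most $c$, and surjective on those of dimension at least $c$. Membership in $E$ implies
$$Ph(\Lambda\theta_i)\text{ is an affine function of }\theta_i\quad(i\le p),\tag{4}$$
$$h(\Lambda\theta_i)=\sum_{l\le p}(x_i^\top X_0^{-1})_l\,h(\Lambda\theta_l)\quad(i>p).\tag{5}$$

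**Step 1: the core.** We choose the core skills so that (4) has no nonzero solution with $\deg h_j\le k_j+1$. These skills can be chosen freely because $X_0$ is invertible. Let the first $d+1$ be $0$ and the standard basis vectors $\mathbf e_1,\dots,\mathbf e_d$. Then (4) says that
$$\rho_\theta(h):=P\Big(h(\Lambda\theta)-\sum_{l=1}^d(\mathbf e_l^\top\theta)\,h(\Lambda\mathbf e_l)\Big)$$
vanishes at each of the remaining $N$ skills.

Call a chain $V_1\supseteq V_2\supseteq\cdots$ of subspaces of $\mathbb R^J$ a **staircase** if there is an index $r_0\ge1$ such that:

- for $r<r_0$, $V_r$ is a coordinate subspace of dimension greater than $c$;
- for $r>r_0$, $V_r$ is a coordinate subspace of dimension at most $c$.

Associate with it the space $H=\{\sum_ry_rz^{r+1}:y_r\in V_r\}$ of polynomial tuples.

*Claim. If $V_{N+1}=0$ and $\dim H\le cN$, there are $N$ points $\theta$ whose maps $\rho_\theta$ have trivial common kernel in $H$.*

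Step 1 follows by taking $V_r$ to be the coordinate subspace on $\{j:k_j\ge r\}$. The two hypotheses of the claim are then exactly $\mathsf C(e,N)$.

We prove the claim by induction on $N$, the case $N=0$ being trivial. Choose $\xi$ so that $D_\xi$ is invertible and Lemma A.3 holds for $V_{r_0}$ and $k=r_0+1$. Define
$$M_r=PD_\xi^{r+1},\qquad I_r=\sum_{s>r}M_sV_s,\qquad V_r'=\{y\in V_r:M_ry\in I_r\},$$
and let $H'$ be the space associated with $(V_r')$. Since $\dim V_r-\dim V_r'=\dim I_{r-1}-\dim I_r$, we have
$$\dim H'=\dim H-\dim I_0.$$

The matrix $D_\xi$ preserves coordinate subspaces. Therefore $I_r=PV_{r+1}$ for $r\ge r_0$, and $V_r'=V_{r+1}$ for $r>r_0$. For the same reason, $V_r'\supseteq V_{r_0+1}$ for $r\le r_0$, and $I_{r_0-1}=M_{r_0}V_{r_0}$. By Lemma A.3, this last space has dimension $\min(c,\dim V_{r_0})$. There are three cases.

1. Suppose $\dim V_{r_0}>c$. Then $I_{r_0-1}=\mathbb R^c$, so $V_r'=V_r$ for $r<r_0$. The new chain is a staircase with index $r_0$.
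2. Suppose $\dim V_{r_0}\le c$ and $r_0\ge2$. Then $M_{r_0}$ is injective on $V_{r_0}$, so $V_{r_0}'=V_{r_0+1}$. Also $I_{r_0-2}=\mathbb R^c$, so $V_r'=V_r$ for $r\le r_0-2$. The new chain is a staircase with index $r_0-1$.
3. Suppose $\dim V_{r_0}\le c$ and $r_0=1$. Then, by the same injectivity, $V_r'=V_{r+1}$ for all $r$. The new chain is a staircase with index $1$.

We check that $V_N'=V_{N+1}=0$. This is immediate if $r_0<N$. If $r_0\ge N$, the bound $\dim H\le cN$ forces $r_0=N$ and $\dim V_N\le c$, so case 2 or 3 applies.

We also have $\dim H'\le c(N-1)$. In cases 1 and 2, this holds because $I_0=\mathbb R^c$. In case 3, at most $N-1$ of the $V_r'$ are nonzero, and each has dimension at most $c$.

By induction, choose $N-1$ points whose common kernel in $H'$ is trivial. We add the point $\omega\xi$ with $\omega$ large. For $h=\sum_ry_rz^{r+1}$,
$$\rho_{\omega\xi}(h)=\sum_r\omega^{r+1}M_ry_r+O(\omega\|h\|).$$
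Suppose that, along a sequence $\omega\to\infty$, some unit vector of $H$ lies in all $N$ kernels. Reduce the display modulo $I_r$ and divide by $\omega^{r+1}$. Any limit point of these unit vectors then satisfies $M_ry_r\in I_r$ for every $r\ge1$. So it lies in $H'$ and in the $N-1$ fixed kernels, which is impossible. This proves the claim.

The core skills affinely span $\mathbb R^d$, and the conclusion of Step 1 persists under small changes of $B$. Each slope $\partial(\lambda_j^\top\theta_i)/\partial u_i$ is a nonzero linear function of $B$ and does not depend on the sizes. We perturb $B$ so that all these slopes are nonzero.

**Step 2: the other LLMs.** We choose $u_{p+1},\dots,u_{p+l}$ inductively so that (4), together with (5) for $i\le p+l$, has no nonzero solution with $\deg h_j\le k_j+l+1$. Step 1 is the case $l=0$.

For $l\ge1$, suppose unit solutions exist along a sequence $u=u_{p+l}\to\infty$. The right side of (5) is $O(u)$, and $\lambda_j^\top\theta_{p+l}$ is affine in $u$ with nonzero slope. Divide coordinate $j$ of (5) by $u^{k_j+l+1}$, whose exponent is at least two. Any limit point then has $\deg h_j\le k_j+l$ for all $j$, contrary to the induction hypothesis.

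Since $K_j\le k_j+e$, the case $l=e$ proves the lemma. ∎

### A.4 From polynomials to analytic links

**Lemma A.5.** *If $d\ge2$ and $\mathsf C(e,N)$ holds, then $\pi$ is rigid for almost every $(\pi,u_{p+1},\dots,u_n)$.*

*Proof.* By analyticity, one rigid point suffices. Choose $w_j\in W_j$ with $\dim T_j=K_j+2$. The Wronskian of linearly independent analytic functions is not identically zero. Choose $b_j$ at which the Wronskian of a basis of $T_j$ is nonzero. There are then $\psi_{jr}\in T_j$ with
$$\psi_{jr}(b_j+z)=z^r+O(z^{K_j+2}),\qquad0\le r\le K_j+1.$$
At the parameter $(w,b,\varepsilon\Lambda,B)$, it follows that
$$\varepsilon^{-r}\psi_{jr}(\eta_{ij})\longrightarrow(\lambda_j^\top\theta_i)^r\qquad(\varepsilon\to0).\tag{6}$$

Take $\Lambda$, $B$ and the sizes from Lemma A.4. The space $E$ does not depend on $\varepsilon\ne0$ and has dimension $pJ-Nc$. For $r\ge2$, regard each vector in (6) as a matrix supported on column $j$. Their limits are independent modulo $E$, so these $\sum_jK_j$ matrices are independent modulo $E$ for small $\varepsilon$. The rank is therefore $R$. ∎

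For $e=0$, the argument uses only that the skills are free. It thus applies to any set of at least $d+1$ core rows, with their skills as parameters.

### A.5 Proof of Theorem 3.2

**Part (i).** Deleting repeated rows lowers $e$ and preserves the failure of $\mathsf C$. So assume the rows of $X$ are distinct.

Let $S_j=\{\phi(\eta_{\cdot j}):\phi\in T_j\}\subset\mathbb R^n$. Apply (6) with distinct values $\lambda_j^\top\theta_i$. The Vandermonde determinant and analyticity give $\dim S_j=\min(n,K_j+2)$ for almost every $\pi$. We may also assume that $\dim U=d+1$, that $\Lambda$ is uniform, that $w_j$ is interior to $W_j$, and that $\partial_\pi\mu$ has maximal rank.

We seek $\delta\eta\in E$ whose $j$th column lies in $S_j$ for all $j$, and lies outside $\operatorname{span}(\mathbf 1,\eta_{\cdot j})$ for some $j$. If some $S_j=\mathbb R^n$, place a suitable vector of $U$ in column $j$ and zeros elsewhere. This is possible because $\dim U\ge3$.

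Otherwise $\dim(S_j\cap\mathcal C)\ge K_j+2-e$. So $S_j\cap\mathcal C$ contains a subspace $Q_j$ of dimension $(K_j-e)_+$ that meets $\operatorname{span}(\mathbf 1,\eta_{\cdot j})$ trivially. Since $\mathsf C(e,N)$ fails, one of the following holds:

- Some $\dim Q_j>N$. Then $Q_j$ meets $U$ nontrivially, because $U$ has codimension $N$ in $\mathcal C$.
- $\sum_j\dim Q_j>cN$. Then $\bigoplus_jQ_j$ meets $E$ nontrivially.

Either case gives the required $\delta\eta$. After subtracting an element of $\operatorname{span}(\mathbf 1,\eta_{\cdot j})$ from each column, we can cancel it by a choice of $\delta w$. This yields a tangent vector with $\delta\mu=0$ and $\delta\zeta\ne0$. By the constant rank theorem, it is tangent to a curve in the level set of $\mu$. The map $\zeta$ is injective on a short piece of that curve.

**Part (ii).** By Lemma A.5 and Fubini's theorem, for almost all sizes almost every $\pi$ is rigid. Apply Lemma A.2 to $\mu(\tilde\pi)-\mu(\pi)$. By (3), for almost every $\pi$, every $\tilde\pi\in\mathcal P$ with the same scores is rigid. The level set is therefore a manifold. By Lemma A.1(a), with all rows as reference, $(\zeta,G)$ is constant on each of its countably many components.

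**Part (iii).** Write $u=(u_{p+1},\dots,u_n)$ and use the core as reference. For almost every $(\pi,u)$, three things hold: $\pi$ is rigid for the model without LLM $n$; every slope $\partial\eta_{nj}/\partial u_n$ is nonzero; and the conclusion of Lemma A.2 holds with $x=(\pi,u)$.

Let $\tilde\pi$ have the same scores as $\pi$, and let $\Phi$ be a local section through it. Vary $u_n$ alone. The first $n-1$ rows of scores stay fixed, and by (3), $\Phi(\pi,u)$ stays rigid for the smaller model. By Lemma A.1(a), $\tilde G_j$ and the core entries of $\tilde\zeta$ stay fixed. By (2), $\tilde\zeta_{nj}$ is then affine in $u_n$.

On an interval of values of $u_n$, we thus have
$$F_j(w_j,\eta_{nj}(u_n))=\tilde G_j(\tilde\zeta_{nj}(u_n)),$$
where both arguments are affine and the first is nonconstant. Lemma A.1(b) shows that $\tilde\pi$ is equivalent to $\pi$. Fubini's theorem gives the stated order of quantifiers.

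**Part (iv).** Parameterize $B$ by the core skills, and use the first $p-1$ rows as reference. For almost every $\pi$, the model on these rows is rigid, $\Lambda$ is uniform, and the conclusion of Lemma A.2 holds.

Let $\Phi$ be a local section through a parameter $\tilde\pi$ with the same scores. Vary $\theta=\theta_p$ alone in a small ball. As in part (iii), $\Phi$ stays rigid for the smaller model, so $\tilde G$ and the first $p-1$ rows of $\tilde\zeta$ stay fixed. Since $N-1\ge1$, rigidity also shows that $\tilde\theta_1,\dots,\tilde\theta_{p-1}$ affinely span $\mathbb R^d$. Row $p$ of $\tilde\zeta$ therefore stays in the affine hull of the earlier rows. This is a fixed space of dimension at most $d$.

That row equals $(g_j(\lambda_j^\top\theta))_j$, where $g_j(z)=\tilde G_j^{-1}(F_j(w_j,b_j+z))$ and $g_j'>0$. For any set $A$ of $d+1$ benchmarks, there is thus a nonzero $y$ such that $\sum_{j\in A}y_jg_j(\lambda_j^\top\theta)$ is constant on the ball. Differentiating once and twice gives
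$$\sum_{j\in A}y_jg_j'\,\lambda_j=0,\qquad\sum_{j\in A}y_jg_j''\,\lambda_j\lambda_j^\top=0.$$
The first identity and uniformity show that every $y_j$ is nonzero.

The $d+1$ matrices $\lambda_j\lambda_j^\top$ are independent. Indeed, in a basis formed by $d$ of the loadings, the last loading has no zero coordinate, so only its matrix has off-diagonal entries. Hence every $g_j''$ vanishes, and Lemma A.1(b) completes the proof. ∎

## Appendix B. Exceptional parameters and noisy scores

**Proof of Proposition 4.3.** This adapts the $r+1$ principle of Section 2.2. Use the core as reference. No column of $\eta$ is constant there, because the slopes are nonzero. With $\pi$ fixed, Lemma A.2 gives, for almost every $u$, a local section $\Phi(u)$ through any $\tilde\pi$ with the same scores. Suppose $\tilde G_j\ne G_j$ for some $j$. This persists on a neighborhood of $u$.

Along the section, consider the $e+2$ functions
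$$F_j',\qquad zF_j',\qquad\partial_wF_j\cdot\partial\tilde w_j/\partial u_i\quad(i>p).$$
They span at most $K_j+2<e+2$ dimensions. Near a point where their rank is maximal, Cramer's rule gives a nontrivial linear relation with coefficients analytic in $u$. The first two functions are independent, so the last $e$ coefficients form a nowhere vanishing vector field.

Along an integral curve of this field, $\phi_j$ is affine and the core scores are fixed. By Lemma A.1(a), $\tilde G_j$ and the core entries of $\tilde\zeta_{\cdot j}$ are constant, while some $u_i$ sweeps an interval. As in part (iii), formula (2) and Lemma A.1(b) give $\tilde G_j=G_j$, a contradiction. Thus $\tilde G=G$, and injectivity of the links gives $\tilde\zeta=\zeta$. ∎

**Proof of Proposition 4.4.** The bound $R$ does not depend on $e$, so in both cases almost every $\pi$ is rigid for the full model. By Lemma A.2, (3) and Theorem 3.2, the parameters in the compact set with scores $\mu(\pi)$ are all rigid and equivalent to $\pi$.

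By (2), the quantities in the proposition are smooth functions of the parameter that depend only on $(\zeta,G)$. Near each of these rigid points, Lemma A.1(a) makes them locally constant on level sets of $\mu$. By the constant rank theorem, they are Lipschitz functions of $\mu$ on a neighborhood of each such point. Finitely many of these neighborhoods cover the compact level set.

Let $\varepsilon=\|Y-\mu(\pi)\|$, in Frobenius norm, be smaller than the Huber threshold. The loss at $\hat\pi$ is at most $\varepsilon^2/2$. Hence all its residuals lie in the quadratic range, and $\|\mu(\hat\pi)-\mu(\pi)\|\le2\varepsilon$. By compactness, $\hat\pi$ lies in one of the chosen neighborhoods when $\varepsilon$ is small. The bound follows. ∎
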